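# Sharp Rates for Restarted Krylov Methods Whose Starting Vectors Converge to a Combination of Clustered Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

When a symmetric matrix $A$ is available only through matrix-vector products, a few of its eigenvectors can be approximated from the Krylov subspace
$$H(Y)=\operatorname{span}\{Y,AY,\dots,A^{m-1}Y\}.$$
Since storage limits $m$, the computation must be restarted from a new vector in $H(Y)$. If $p$ eigenvectors are wanted, the ideal starting vector is a combination of all $p$ of them, for then $H(Y)$ is invariant.

Erdelyi [5] accordingly restarts from a combination of the approximate eigenvectors, with $m=p$. Vandergraft [16] expects that multiplying the whole subspace by $A$ will do better. He proves linear convergence for this modification, but makes no quantitative comparison. Restarts from combinations with $m>p$ were used by Saad [13]. Morgan [12] showed that Sorensen's implicit restart [15] corresponds to one special combination, and gave examples in which others perform poorly.

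For $p=1$, convergence and its rate are classical [9], [10]. General upper bounds for polynomial restarts are given in [1]. The different iteration which restarts from the next Lanczos vector is studied in [6] and [3]. The general lower bound for Krylov methods comes from Chebyshev polynomials: if $g$ is the relative gap below the wanted eigenvalues and $m$ is fixed, then order $g^{-1/2}$ restarts are needed per digit. We know of no sharp rate for restarts which keep $p\ge2$ eigenvectors in the starting vector.

Here we determine such rates. Suppose that the $p$ largest eigenvalues are simple and form a cluster whose width is at most a constant times the gap. Let $m>p$, and require the starting vectors to converge, uniformly in the order of the matrix, to a combination of all $p$ eigenvectors. We prove that the best possible number of restarts per digit has exact order
$$g^{-\alpha},$$
where $\alpha=\alpha(m,p)$ is the unique root in $(0,p)$ of
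$$\int_0^\infty \log\Big|(1-t)^{m-p}\sum_{k=0}^{p-1}\binom{m-p+k-1}{k}t^k\Big|\,\frac{dt}{t^{1+\alpha}}=0. \tag{1.1}$$
The lower bound allows any vector of $H(Y)$ to be chosen, with complete knowledge of $A$.

The exponent always exceeds the Chebyshev value $1/2$, and it equals $p/2$ when $m=p+1$. Vandergraft's method has exponent $1$. If $p\ge3$ and $m<2p$, then $\alpha>1$, so no rule of the above kind can match his method as $g\to0$. If $m/p$ is large, then $\alpha<1$, and his rate can be improved within this class.

Section 2 reduces all relevant restart polynomials to a one-parameter family. Section 3 contains the matching lower and upper bounds. Section 4 treats the simplest rule, which adds the normalized approximate eigenvectors with fixed positive coefficients. For $m=p$, this rule never approaches an invariant subspace unless it reaches one exactly. For $m>p$, it converges locally, and its worst-case cost per digit has order $g^{-p}$.

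All matrices are real symmetric, and arithmetic is exact. The coefficients of Erdelyi's combination are not specified in [16], and we attribute no particular choice to him. The lower bound does not restrict rules in which the proportions of the wanted eigenvectors keep changing.

## Section 2. Restart Polynomials

Fix $p\ge2$ and numbers $a<b<\lambda_p<\dots<\lambda_1$, and let $I=[a,b]$. Let $\mathcal A$ be the class of symmetric matrices, of any order, which have $\lambda_1,\dots,\lambda_p$ as simple eigenvalues and all other eigenvalues in $I$. The corresponding unit eigenvectors are $X_1,\dots,X_p$. Put
$$g=\frac{\lambda_p-b}{\lambda_p-a},\qquad G=\frac{\lambda_1-b}{\lambda_1-a},\qquad \chi(z)=\prod_{i=1}^p(\lambda_i-z).$$
Thus $g<G$, and the cluster assumption of Section 1 means that $G=O(g)$. Until Section 4 we assume $d=m-p\ge1$.

Define
$$S(x_1,\dots,x_d)=\sum_{k_1+\dots+k_d<p}x_1^{k_1}\cdots x_d^{k_d},\qquad \Phi(t)=(1-t)^dS(t,\dots,t),$$
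where the $k_j$ are non-negative integers, and let $f=\log|\Phi|$. The polynomial $\Phi$ is the one in (1.1), and is known in filter design as a maximally flat polynomial [7]. It has degree $m-1$, a $d$-fold zero at $1$, and the form $1+O(t^p)$ at $0$. Hence $\Phi'$ is a negative multiple of $t^{p-1}(1-t)^{d-1}$.

It follows that $f$ decreases from $0$ to $-\infty$ on $(0,1)$, and increases from $-\infty$ to $\infty$ on $(1,\infty)$. Let $t_0>1$ be its zero. The integral
$$M(\beta)=\int_0^\infty f(t)\,t^{-\beta-1}\,dt$$
converges for $0<\beta<p$. It tends to $+\infty$ as $\beta\to0$ and to $-\infty$ as $\beta\to p$. Moreover, $t_0^\beta M(\beta)$ is strictly decreasing, because $f$ changes sign only at $t_0$. This justifies the following definition.

**Definition 2.1.** The *restart exponent* $\alpha=\alpha(m,p)$ is the unique zero of $M$ in $(0,p)$.

**Theorem 2.1.** The restart exponent satisfies
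$$\frac12<\frac{m-1}{2(m-p)}\le\alpha\le\frac p2. \tag{2.1}$$
In particular, $\alpha=p/2$ if $m=p+1$. If $p\ge3$ and $m<2p$, then $\alpha>1$. Finally, $\alpha\to1/2$ as $m/p\to\infty$.

*Proof:* We begin with a special case of Smith's comparison theorem [14], which can be verified directly. For distinct positive $e_1,\dots,e_d$, exactly one function $\Phi_e(t)=1+\sum c_jt^{e_j}$ has a $d$-fold zero at $1$, since the conditions form a Vandermonde system.

Write $t=e^x$. By the Hermite–Genocchi formula, the divided difference of $u\mapsto e^{xu}$ at $0,e_1,\dots,e_d$ is
$$x^d\int_{u_j\ge0,\ \sum u_j\le1}\exp\Big(x\sum e_ju_j\Big)\,du .$$
Multiplication by $(-1)^d\prod e_j$ therefore gives $\Phi_e$, and
$$|\Phi_e(e^x)|=\int_{v_j\ge0,\ \sum v_j/e_j\le|x|}\exp\Big(\operatorname{sgn}(x)\sum v_j\Big)\,dv .$$
For $x\ne0$, this is strictly increasing in each $e_j$.

The polynomial $\Phi$ corresponds to $e_j=p+j-1$. With $\gamma=(m-1)/d$ we have $j\gamma\le p+j-1\le jp$, so
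$$|1-t^\gamma|^d\le|\Phi(t)|\le|1-t^p|^d,\qquad t>0. \tag{2.2}$$
For $0<\beta<1$ we have the standard integrals
$$\int_0^\infty\frac{\log|1-t|}{t^{1+\beta}}\,dt=\frac{\pi\cot\pi\beta}{\beta},\qquad \int_0^\infty\frac{\log(1+t)}{t^{1+\beta}}\,dt=\frac{\pi}{\beta\sin\pi\beta}.$$
The first vanishes at $\beta=1/2$. After a change of variable, (2.2) thus gives $M(\gamma/2)\ge0\ge M(p/2)$, which proves (2.1).

Let $p\ge3$ and $m<2p$. If $d=1$, then $\alpha=p/2>1$. If $d\ge2$, then $\gamma<p$, so the first inequality in (2.2) is strict for $t\ne1$. Hence $\alpha>\gamma/2\ge1$.

For the last assertion, put $r=p-1$. For $k\le r$ we have $r!/(r-k)!\ge(r/e)^k$, and so
$$\binom{d+k-1}{k}\le\frac{m^k}{k!}\le\binom rk\Big(\frac{em}r\Big)^k .$$
Therefore $|\Phi(t)|\le|1-t|^d(1+emt/r)^r$. For fixed $\beta\in(1/2,1)$,
$$M(\beta)\le\frac{\pi}{\beta\sin\pi\beta}\Big\{d\cos\pi\beta+r\Big(\frac{em}{r}\Big)^\beta\Big\},$$
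which is negative when $m/p$ is large. ∎

We next relate $\Phi$ to restarting. Given $\theta_1,\dots,\theta_d<\lambda_p$, let $q(z)=\prod(z-\theta_j)$, and let $s$ be the polynomial of degree less than $p$ which interpolates $1/q$ at $\lambda_1,\dots,\lambda_p$. Then
$$\varphi_\theta=qs \tag{2.3}$$
has degree less than $m$, vanishes at each $\theta_j$, and equals $1$ at each $\lambda_i$.

**Lemma 2.1.** Let $z\le\lambda_p$. For $\nu\ge\lambda_p$ put
$$D(\nu)=S(x_1,\dots,x_d)\prod_{j=1}^d|1-x_j|,\qquad x_j=\frac{\nu-z}{\nu-\theta_j}.$$
Then $s(z)\ge1/q(\lambda_p)$ and $D(\lambda_1)\le|\varphi_\theta(z)|\le D(\lambda_p)$.

*Proof:* On $[\lambda_p,\infty)$, the $k$-th derivative of $1/q$ has sign $(-1)^k$. The same is then true of its divided differences of order $k$. For any nodes $\nu_1,\dots,\nu_p\ge\lambda_p$, all terms of the Newton interpolation formula are therefore non-negative at $z$. Taking $\lambda_p$ as the first node proves the first assertion.

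If $\nu_p$ is replaced by $\nu'>\nu_p$, the interpolant at $z$ changes by
$$(\nu'-\nu_p)\,(1/q)[\nu_1,\dots,\nu_p,\nu']\prod_{i<p}(z-\nu_i)\le0 .$$
By symmetry, it is non-increasing in every node. Hence $s(z)$ lies between the values at $z$ of the Taylor polynomials of $1/q$, of degree $p-1$, about $\lambda_1$ and about $\lambda_p$. Since $q(z)=q(\nu)\prod(1-x_j)$, the Taylor polynomial about $\nu$ is $S(x_1,\dots,x_d)/q(\nu)$. Multiplication by $|q(z)|$ completes the proof. ∎

The next lemma shows that a restart with $d$ different zeros is no better than an average of restarts, each having a single $d$-fold zero. The second half of its proof is an instance of Lorentz's rearrangement inequality [11].

**Lemma 2.2.** For $x_1,\dots,x_d\ge0$,
$$S(x_1,\dots,x_d)^d\ge\prod_{j=1}^dS(x_j,\dots,x_j).$$

*Proof:* With $r=p-1$, the number $S$ is the coefficient of $\zeta^r$ in
$$R(\zeta)=(1-\zeta)^{-1}\prod_l(1-x_l\zeta)^{-1}.$$
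Fix $i\ne j$, and write
$$\frac{R(\zeta)}{(1-x_i\zeta)(1-x_j\zeta)}=\sum_k h_k\zeta^k,$$
with $h_k=0$ for $k<0$. Then
$$S=h_r-(x_i+x_j)h_{r-1}+x_ix_jh_{r-2},\qquad \partial_iS=h_{r-1}-x_jh_{r-2},\qquad \partial_i\partial_jS=h_{r-2}.$$
Consequently
$$\partial_iS\,\partial_jS-S\,\partial_i\partial_jS=h_{r-1}^2-h_rh_{r-2}\ge0,$$
because $(h_k)$ is a convolution of geometric sequences and hence is log-concave.

Thus $U=\log S$ is symmetric, $U(0)=0$, and $\partial_jU$ is non-increasing in every variable other than $x_j$. Integrate along the path $x(t)=(\min(x_1,t),\dots,\min(x_d,t))$. This gives
$$U(x)=\sum_j\int_0^{x_j}\partial_jU(x(t))\,dt\ge\sum_j\int_0^{x_j}\partial_jU(t,\dots,t)\,dt=\frac1d\sum_jU(x_j,\dots,x_j).\qquad∎$$

Let $\ell_1,\dots,\ell_p$ be the Lagrange polynomials for $\lambda_1,\dots,\lambda_p$, and put $\Lambda=\max_I\sum|\ell_i|$.

**Definition 2.2.** A *restart* replaces $Y$ by $\varphi(A)Y$, where $\varphi$ is a real polynomial of degree less than $m$. It is *steady* if $\varphi(\lambda_1)\ne0$ and
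$$\Big|\frac{\varphi(\lambda_i)}{\varphi(\lambda_1)}-1\Big|\le\frac{G^\alpha}{2\Lambda},\qquad i=1,\dots,p .$$

Suppose that $Y_{k+1}=\varphi_k(A)Y_k$ converges to $\sum c_iX_i$, with every $c_i\ne0$. Then $\varphi_k(\lambda_i)=X_i^TY_{k+1}/X_i^TY_k\to1$, so all but finitely many restarts are steady.

**Theorem 2.2.** Let $\varphi$ define a steady restart, with $\varphi(\lambda_1)=1$. There are $\tau_1,\dots,\tau_d\in[G,1]$ such that, for all $z\in I$,
$$|\varphi(z)|\ge\Big(1-\frac{G^\alpha}2\Big)\prod_{j=1}^d|\Phi(t/\tau_j)|^{1/d},\qquad t=\frac{\lambda_1-z}{\lambda_1-a}. \tag{2.4}$$

*Proof:* Suppose that $\varphi$ has fewer than $d$ zeros in $I$, counted with multiplicity. Write $\varphi=Qu$, where $Q$ is monic with precisely these zeros. Let $c$ be the value of $u/\chi$ of least modulus on $I$. The polynomial $Q(u-c\chi)$ has degree less than $m$ and the same values as $\varphi$ at the $\lambda_i$. On $I$ it has no larger modulus and at least one more zero. Repeating this step, we may assume that $\varphi$ has zeros $\theta_1,\dots,\theta_d$ in $I$.

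Now $\varphi=q\tilde s$, where $\tilde s=\sum\varphi(\lambda_i)\ell_i/q(\lambda_i)$. By steadiness and Lemma 2.1,
$$|\tilde s-s|\le\frac{G^\alpha}{2q(\lambda_p)}\le\frac{G^\alpha}{2}\,s\qquad\text{on } I.$$
Hence $|\varphi(z)|\ge(1-G^\alpha/2)D(\lambda_1)$. Apply Lemma 2.2 with $x_j=t/\tau_j$, where $\tau_j=(\lambda_1-\theta_j)/(\lambda_1-a)$. ∎

## Section 3. Best Possible Rates of Convergence

In this section, all constants denoted by $C$, with or without subscripts, depend only on $m$ and $p$. Let $A_N\in\mathcal A$ be the diagonal matrix whose eigenvalues are $\lambda_1,\dots,\lambda_p$ and the $N$ zeros $z_1,\dots,z_N$ of the Chebyshev polynomial of degree $N$ for $I$.

The lower bound is obtained by averaging the logarithm of (2.4) against a power of $t$. This device is familiar from minimum modulus theorems for entire functions [2].

**Theorem 3.1.** Let $m>p$, $G\le1/2$ and $A=A_N$. Suppose that each component of $Y_0$ belonging to $z_1,\dots,z_N$ has modulus at least $\eta|X_1^TY_0|$. Let $Y_k$ be obtained by any $k$ restarts, of which at most $j$ are not steady. If $(k+1)(m-1)<N$, then every non-zero $Z\in H(Y_k)$ satisfies
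$$\tan\angle(Z,X_1)\ge\eta\,\exp\{-C(1+j+kG^\alpha)\}. \tag{3.1}$$

*Proof:* The variable $t$ of (2.4) maps $I$ onto $[G,1]$. On this interval consider the probability measure
$$d\omega=G^\alpha\big\{\alpha t^{-\alpha-1}+2\cdot\mathbf 1_{[1/2,1]}(t)\big\}\,dt .$$
Let $\tau\in[G,1]$. Since $M(\alpha)=0$, the integral of $f(t/\tau)t^{-\alpha-1}$ over $(0,\infty)$ vanishes. The integrand is negative on $(0,G)$. Hence
$$G^{-\alpha}\int f(t/\tau)\,d\omega\ \ge\ 2\int_{1/2}^1f(t/\tau)\,dt-\alpha\int_1^\infty f(t/\tau)\,t^{-\alpha-1}dt. \tag{3.2}$$

For $u\ge1/2$,
$$d\log|1-1/u|\le f(u)-(m-1)\log u\le C_1,$$
where the first inequality follows from $S(u,\dots,u)\ge u^{p-1}$. Both integrals on the right of (3.2) are taken against probability measures, so the terms $(m-1)\log(1/\tau)$ cancel. Also $|1-\tau/t|\ge|t-\tau|$ for $t\le1$, and $\int_{1/2}^1\log|t-\tau|\,dt$ is bounded below uniformly in $\tau$. The right side of (3.2) is therefore at least $-C_2$. By Theorem 2.2, every steady restart satisfies
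$$\int\log\Big|\frac{\varphi}{\varphi(\lambda_1)}\Big|\,d\omega\ge-(C_2+1)G^\alpha. \tag{3.3}$$

Next, let $\psi$ be any polynomial of degree less than $m$ with $\psi(\lambda_1)=1$. It is a product of factors $1-t/\zeta$, and $|1-t/\zeta|\ge|1-t/|\zeta||$. The density of $\omega$ with respect to $dt/t$ is at most $\alpha+2$. Thus
$$\int\log|\psi|\,d\omega\ge(m-1)(\alpha+2)\int_0^2\log|1-u|\,\frac{du}u=-C_3. \tag{3.4}$$

Now $Z=F(A)Y_0$, where $F$ is the product of the $k$ restart polynomials and one further polynomial of degree less than $m$. If $X_1^TZ=0$, there is nothing to prove. Otherwise normalize each factor to equal $1$ at $\lambda_1$. By (3.3) and (3.4),
$$\max_I|F|\ge\exp\{-C_3(1+j)-(C_2+1)kG^\alpha\}.$$
Since $\deg F<N$, it has Chebyshev coefficients $F_0,\dots,F_{N-1}$ on $I$. Discrete orthogonality gives
$$\sum_{l=1}^NF(z_l)^2\ge\frac N2\sum_iF_i^2\ge\frac12\Big(\sum_i|F_i|\Big)^2\ge\frac12\max_I|F|^2 .$$
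Finally, $\tan\angle(Z,X_1)\ge\eta\{\sum F(z_l)^2\}^{1/2}$, and (3.1) follows. ∎

In [16], accuracy is measured by the *variation* $V_A(H)$. This is the Frobenius norm of $AP-PAP$, where $P$ is the orthogonal projection onto $H$. Suppose that $H\subset H(Y_k)$ has an approximate eigenvalue (Ritz value) $\mu\ge(\lambda_1+\lambda_2)/2$, with unit approximate eigenvector $Z$. Then
$$V_A(H)\ge\|AZ-\mu Z\|\ge\tfrac12(\lambda_1-\lambda_2)\sin\angle(Z,X_1).$$
Hence (3.1) also limits the decay of the variation.

We now show that the exponent in (3.1) is attained.

**Theorem 3.2.** Let $m>p$. There is a list of at most $Cg^{-\alpha}$ polynomials of degree less than $m$, each equal to $1$ at $\lambda_1,\dots,\lambda_p$, whose product has modulus at most $1/e$ on $I$.

*Proof:* This time let $t=(\lambda_p-z)/(\lambda_p-a)$, which maps $I$ onto $[g,1]$. For $\tau>0$, take every $\theta_j$ in (2.3) equal to $\lambda_p-\tau(\lambda_p-a)$. Lemma 2.1 gives $|\varphi_\theta(z)|\le|\Phi(t/\tau)|$. It is therefore enough to find at most $Cg^{-\alpha}$ positive numbers $\tau_k$ with $\sum f(t/\tau_k)\le-1$ on $[g,1]$.

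Put $h(v)=f(v^{-1/\alpha})$. This function decreases on $(0,1)$, is negative and increasing on $(1,\infty)$, and has integral $\alpha M(\alpha)=0$. Moreover,
$$h(v)=\frac{m-1}\alpha\log\frac1v+O(1)\quad(v\to0),\qquad h(v)=d\log|v-1|+O(1)\quad(v\to1).$$
For large $x$, compare $h(k/x)$ with the integral of $h(u/x)$ over $[k-1,k]$ when $k\le x$, and over $[k,k+1]$ when $k>x$. We obtain
$$\sum_{k>p}h(k/x)\le-\int_0^ph(u/x)\,du-\int_{\lfloor x\rfloor}^{\lfloor x\rfloor+1}h(u/x)\,du=-\Big(\frac{p(m-1)}\alpha-d\Big)\log x+O(1).$$
The coefficient in parentheses is positive, because $\alpha<p$. Hence there is $x_0\ge p+1$, depending only on $m$ and $p$, such that the sum is at most $-1$ for all $x\ge x_0$.

Let $L=\lceil x_0g^{-\alpha}\rceil$, and choose $\tau_k=(k/L)^{1/\alpha}$ for $p<k\le L$. For $t\in[g,1]$, the number $x=Lt^\alpha$ lies in $[x_0,L]$, and $f(t/\tau_k)=h(k/x)$. Since $f(u)=O(u^p)$ at $0$, the omitted terms satisfy
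$$-\sum_{k>L}h(k/x)\le-\int_L^\infty h(u/x)\,du=-\alpha x\int_0^tf(u)u^{-\alpha-1}du\le C_4Lt^p .$$
Thus
$$\sum_{p<k\le L}f(t/\tau_k)\le-1+C_4Lt^p .$$
By (2.2), $f(t)\le-t^p$ on $[0,1]$. Adding $\lceil C_4L\rceil$ copies of $\tau=1$ completes the list. ∎

These polynomials use the numbers $\lambda_i$. They establish sharpness, and are not offered as a practical algorithm.

To combine the two theorems, fix $r>0$ and non-zero numbers $c_1,\dots,c_p$, and put $Y_*=\sum c_iX_i$. Call $\rho\in(0,1)$ *attainable* if there is a constant $K$ with the following property. For every $A\in\mathcal A$, and every $Y_0=Y_*+W$ with $W\perp X_1,\dots,X_p$ and $\|W\|\le r$, some sequence of restarts satisfies $\|Y_k-Y_*\|\le K\rho^k$ for all $k$. Let $\rho_*$ be the infimum of the attainable numbers.

**Theorem 3.3.** If $m>p$ and $G\le1/2$, then
$$C^{-1}g^\alpha\le\log(1/\rho_*)\le CG^\alpha .$$

*Proof:* Repeating the list of Theorem 3.2 periodically proves the first inequality.

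For the second, let $\rho$ be attainable. Given $k$, take $A=A_N$ with $N=(k+1)(m-1)+1$, and let $W$ have $N$ equal components $r/\sqrt N$. The estimate $\|Y_i-Y_*\|\le K\rho^i$, valid for all $i$, bounds the number $j$ of non-steady restarts independently of $N$. Also $H(Y_k)$ contains
$$Z=\ell_1(A)Y_k=c_1X_1+O(\rho^k),$$
uniformly in $N$. Apply (3.1) with $\eta=r/(|c_1|\sqrt N)$, take $k$-th roots, and let $k\to\infty$. This gives $\rho\ge\exp(-CG^\alpha)$. ∎

For comparison, shift the matrix so that $a=0$. The Modified Erdelyi Method of [16] is then the restart $Y\mapsto AY$ with $m=p$. If $Y_0$ has a component along every $X_i$, its variation is $O((1-g)^k)$ by [16, Theorem 4.2]. Its starting vectors tend in direction to $X_1$ alone, so the restriction of Theorem 3.3 does not apply to it. When $G=O(g)$, $p\ge3$ and $p<m<2p$, its rate exceeds the best attainable rate by a factor of order $g^{1-\alpha}$, which is unbounded as $g\to0$.

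## Section 4. Methods with Fixed Coefficients

We now allow $m\ge p$, and fix $c_1,\dots,c_p>0$.

**Fixed Coefficient Method:** Given $Y_k$ with $\dim H(Y_k)\ge p$, find the $p$ largest approximate eigenvalues $\mu_1>\dots>\mu_p$ from $H(Y_k)$. Choose the unit approximate eigenvectors $\tilde X_i$ so that $\tilde X_i^TY_k>0$. Let $H_k$ be their span, and put
$$Y_{k+1}=\sum_{i=1}^pc_i\tilde X_i .$$

We recall some standard facts. The approximate eigenvalues from $H(Y)$ are simple, and $\tilde X_i^TY\neq0$. If $P$ is the monic polynomial having all these approximate eigenvalues as zeros, then $P(A)Y\perp H(Y)$. If $L_i$ is the Lagrange polynomial for these nodes which belongs to $\mu_i$, then $L_i(A)Y=(\tilde X_i^TY)\tilde X_i$. Thus the method is the restart
$$\varphi=\sum_{i=1}^p\frac{c_iL_i}{\|L_i(A)Y\|}. \tag{4.1}$$

The first result concerns the case considered by Erdelyi, in which all approximate eigenvectors are kept.

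**Theorem 4.1.** Let $m=p$, and let $A$ be any symmetric matrix. For every starting vector, either some $H(Y_k)$ is exactly invariant, or $\inf_kV_A(H_k)>0$.

*Proof:* Restricting $A$ to the cyclic subspace of $Y_0$, we may assume that its eigenvalues are simple. Suppose that no $H(Y_k)$ is invariant, but $V_A(H_k)\to0$ along a subsequence. Along a further subsequence, the $\tilde X_i$ converge to orthonormal eigenvectors $U_i$. Hence $Y_*=\sum c_iU_i$ is a limit point of the $Y_k$.

Near $Y_*$, the vectors $\tilde X_i(Y)$ and the numbers $\gamma_i(Y)=\tilde X_i(Y)^TY$ are smooth functions of $Y$. On the span of the $U_i$ we have $\gamma_i(Y)=U_i^TY$. Reflection in this span commutes with $A$, and so leaves $\gamma_i$ unchanged. Therefore $\nabla\gamma_i(Y_*)=U_i$.

Put $\Delta_i(Y)=c_i-\gamma_i(Y)$. The next iterate $Y'$ satisfies
$$Y'-Y=\sum_i\Delta_i(Y)\tilde X_i(Y).$$
Since $\nabla\gamma_i^T\tilde X_j=\delta_{ij}$ at $Y_*$, the mean value theorem gives
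$$\|\Delta(Y')\|\le\tfrac12\|\Delta(Y)\|$$
for $Y$ near $Y_*$. Also $\|Y'-Y\|=\|\Delta(Y)\|$ and $\Delta(Y_*)=0$. An orbit which comes close enough to $Y_*$ thus stays near it and converges, with $\sum\|\Delta(Y_k)\|<\infty$. In our case the limit must be $Y_*$.

Because $m=p$, we have $\sum L_i=1$. Formula (4.1) gives $\varphi_k=1+O(\|\Delta(Y_k)\|)$ on the spectrum of $A$. For large $k_0$, the product $\prod_{k\ge k_0}\varphi_k$ therefore has a non-zero limit at every eigenvalue. It follows that $Y_{k_0}$ has the same $p$ non-zero eigencomponents as $Y_*$. But then $H(Y_{k_0})$ is invariant, a contradiction. ∎

For the rest of the paper let $m>p$, $A\in\mathcal A$ and $Y_*=\sum c_iX_i$. Put
$$\Gamma=\frac{\chi(b)}{\chi(a)}=\prod_{i=1}^p\frac{\lambda_i-b}{\lambda_i-a},\qquad\text{so that}\qquad g^p\le\Gamma\le G^p .$$
Write $Y=\sum\xi_iX_i+W$, with $W\perp X_1,\dots,X_p$. Primes will refer to the next iterate.

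**Lemma 4.1.** Let $\delta=\|Y-Y_*\|$ be small, let $\varepsilon=\|W\|$, and suppose that $\dim H(Y)=m$. Then $\mu_i=\lambda_i+O(\varepsilon^2)$ for $i\le p$, and the other approximate eigenvalues $\theta_1>\dots>\theta_d$ lie in $I$. In the notation of (2.3),
$$\xi_i'=c_i+O(\varepsilon^2),\qquad \varphi=q\,(s+O(\delta))\quad\text{on } I. \tag{4.2}$$
The span $H$ of $\tilde X_1,\dots,\tilde X_p$ satisfies
$$V_A(H)=O(\|W\|),\qquad \|W'\|=O(V_A(H)). \tag{4.3}$$

*Proof:* The space $H(Y)$ contains $\ell_i(A)Y/\xi_i$. This vector differs from $X_i$ by a vector of norm $O(\varepsilon)$ which is orthogonal to $X_1,\dots,X_p$. The minimax principle and Cauchy interlacing give the assertions about $\mu_i$ and $\theta_j$.

It follows that the polynomials
$$L_i(z)=\frac{q(z)}{q(\mu_i)}\prod_{j\le p,\ j\ne i}\frac{z-\mu_j}{\mu_i-\mu_j},\qquad i\le p,$$
have bounded coefficients. Hence $L_i(\lambda_j)=\delta_{ij}+O(\varepsilon^2)$ and $\|L_i(A)Y\|=\xi_i+O(\varepsilon^2)$. Substitution in (4.1) gives (4.2).

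We also obtain $\tilde X_i=X_i+O(\varepsilon)$. Since $V_A(H)^2=\sum\|A\tilde X_i-\mu_i\tilde X_i\|^2$, the first part of (4.3) follows. For the second, the component of $\tilde X_i$ orthogonal to $X_1,\dots,X_p$ has norm at most $V_A(H)/(\mu_p-b)$. ∎

One additional Krylov vector is enough to restore local convergence. The proof estimates the eigencomponents in succession, as in the analysis of the Barzilai–Borwein method [4].

**Theorem 4.2.** Let $m>p$ and $A\in\mathcal A$. If $Y_0$ is sufficiently close to $Y_*$, then the Fixed Coefficient Method converges to $Y_*$, and
$$\limsup_{k\to\infty}V_A(H_k)^{1/k}\le1-\Gamma .$$

*Proof:* If $Y$ is near $Y_*$ and $\dim H(Y)<m$, then $H(Y)$ is invariant and contains every $X_i$, so $Y'=Y_*$. We may therefore assume that Lemma 4.1 applies. Let $z_1>z_2>\cdots$ be the distinct eigenvalues of $A$ in $I$, and let $w_l$ be the norm of the component of $Y$ belonging to $z_l$.

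Suppose first that $z_l\ge\theta_1$. We have $\varphi_\theta=1-\chi r$, where $r$ has degree less than $d$ and interpolates $1/\chi$ at the $\theta_j$. All derivatives of $1/\chi$ are positive on $I$. Newton's formula therefore gives $r(z_l)\ge1/\chi(\theta_1)\ge1/\chi(a)$. Since $q(z_l)\ge0$ and $s(z_l)>0$, we conclude that $0\le\varphi_\theta(z_l)\le1-\Gamma$. By (4.2),
$$w_l'\le(1-\Gamma)w_l+O(\delta^2).$$

Suppose next that $z_l<\theta_1$. Write $P(z)=(z-\theta_1)Q(z)$. The relation $P(A)Y\perp Q(A)Y$ reads
$$\sum_j(z_j-\theta_1)Q(z_j)^2w_j^2+\sum_i(\lambda_i-\theta_1)Q(\lambda_i)^2\xi_i^2=0 .$$
The second sum is $O(\varepsilon^4)$, and the positive terms of the first have $j<l$. Hence
$$P(z_l)^2w_l^2\le(b-a)(\theta_1-z_l)Q(z_l)^2w_l^2=O\Big(\sum_{j<l}w_j^2+\varepsilon^4\Big).$$
On $I$ we have $|P|\ge(\mu_p-b)^p|q|$, while $|\varphi|=O(|q|)$ by (4.2). Thus $w_l'=O(\sum_{j<l}w_j+\varepsilon^2)$.

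In both cases there is a constant $K$ such that
$$w_l'\le(1-\Gamma)w_l+K\sum_{j<l}w_j+K\delta^2 .$$
For $0<\kappa<1$, use the norm $|Y-Y_*|_\kappa=\sum|\xi_i-c_i|+\sum\kappa^lw_l$. Together with (4.2), the last inequality yields
$$|Y'-Y_*|_\kappa\le\Big(1-\Gamma+\frac{K\kappa}{1-\kappa}\Big)|Y-Y_*|_\kappa+O(|Y-Y_*|_\kappa^2).$$
A small $\kappa$ proves local convergence. Along a convergent orbit the estimate eventually applies for every $\kappa$, so $\limsup\|Y_k-Y_*\|^{1/k}\le1-\Gamma$. The theorem now follows from (4.3). ∎

The product of all $p$ gaps cannot be avoided. The example below places the unwanted eigenvalues at alternation points, as is done for the $s$-step gradient method [6].

We use the stable manifold theorem in the following form [8, Section 5]. A smooth map, not necessarily invertible, has a $C^1$ manifold through each fixed point on which orbits stay near that point and converge to it. Its tangent space is the sum of the generalized eigenspaces of the derivative for eigenvalues of modulus less than one.

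**Theorem 4.3.** Let $m>p$. There are a matrix $A\in\mathcal A$ of order $m+1$, and starting vectors arbitrarily close to $Y_*$, for which the Fixed Coefficient Method converges to $Y_*$ and
$$\lim_{k\to\infty}V_A(H_k)^{1/k}\ge1-2^{p+1}T_{d-1}(3)\,\Gamma ,$$
where $T_{d-1}$ is the Chebyshev polynomial.

*Proof:* Let $\varphi_*=1-\chi r$ have the least maximum modulus $E$ on $I$, among all $r$ of degree less than $d$. Clearly $E>0$, and the choice $r=1/\chi(a)$ shows that $E<1$.

On the left half of $I$ we have $\chi\ge2^{-p}\chi(a)$ and $|\chi r|\le2$. Chebyshev's bound for growth outside an interval gives $|r(b)|\le2^{p+1}T_{d-1}(3)/\chi(a)$. Hence
$$E\ge\varphi_*(b)\ge1-2^{p+1}T_{d-1}(3)\,\Gamma .$$
It remains to produce orbits with convergence factor $E$.

By the alternation theorem, $\varphi_*$ takes the values $\pm E$ alternately at $d+1$ points $z_0,\dots,z_d$ of $I$. It has zeros $\theta_1^*,\dots,\theta_d^*$ strictly interlacing these points. Let
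$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_p,z_0,\dots,z_d),$$
and let $\Pi$ be its characteristic polynomial. Write the squared component of $Y$ belonging to $z_l$ as $\sigma u_l$, where $\sigma=\|W\|^2$ and $\sum u_l=1$.

Suppose that no component of $Y$ vanishes. Then $H(Y)$ is a hyperplane. If $Y$ has component $y$ at the eigenvalue $z$, a normal vector to $H(Y)$ has component $1/(y\Pi'(z))$ there. This holds because $\sum z^k/\Pi'(z)=0$ for $k<m$, the sum being over the spectrum. By the cofactor formula for the resolvent, the approximate eigenvalues are the zeros of the polynomial
$$\Pi(z)\Big\{\sum_{i=1}^p\frac{\sigma}{\xi_i^2\,\Pi'(\lambda_i)^2(z-\lambda_i)}+\sum_{l=0}^d\frac1{u_l\,\Pi'(z_l)^2(z-z_l)}\Big\}. \tag{4.4}$$

By interlacing, the residues of $\prod(z-\theta_j^*)/\prod(z-z_l)$ are positive. We can therefore choose a positive probability vector $u^*$ such that, at $(\xi,\sigma,u)=(c,0,u^*)$, the zeros of (4.4) are exactly $\lambda_1,\dots,\lambda_p,\theta_1^*,\dots,\theta_d^*$. These zeros are simple, so they are analytic functions of $(\xi,\sigma,u)$ near this point, including negative $\sigma$. The same is true of the $L_i$, and of
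$$\|L_i(A)Y\|^2=\sum_jL_i(\lambda_j)^2\xi_j^2+\sigma\sum_lL_i(z_l)^2u_l ,$$
which equals $\xi_i^2$ when $\sigma=0$.

Consequently the polynomial (4.1) extends analytically to a neighborhood of $(c,0,u^*)$. At that point it equals $1$ at the $\lambda_i$ and $0$ at the $\theta_j^*$, so it is $\varphi_*$. The iteration becomes the analytic map
$$\xi_i'=\varphi(\lambda_i)\xi_i,\qquad \sigma'=\sigma\sum_lu_l\varphi(z_l)^2,\qquad u_l'=\frac{u_l\varphi(z_l)^2}{\sum_ju_j\varphi(z_j)^2}.$$
Since $\varphi_*(z_l)^2=E^2$ for every $l$, the point $(c,0,u^*)$ is fixed.

The coordinate functional $\sigma$ is a left eigenvector of the derivative there, with eigenvalue $E^2<1$. It therefore does not vanish on the tangent space of the stable manifold. Hence this manifold contains points with $\sigma>0$ arbitrarily near the fixed point, and these correspond to real starting vectors. Along their orbits, $Y_k\to Y_*$ and $\sigma_{k+1}/\sigma_k\to E^2$. Thus $\|W_k\|^{1/k}\to E$, and (4.3) gives $V_A(H_k)^{1/k}\to E$. ∎

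Theorems 4.2 and 4.3 show that, for fixed $m>p$, the worst local convergence factor of the Fixed Coefficient Method is $1-\Theta(\Gamma)$. For a cluster with $G=O(g)$, this is $1-\Theta(g^p)$. The starting vectors in Theorem 4.3 are special, and we do not claim that they are typical. Theorem 3.1, with the smaller exponent $\alpha$, applies to every starting vector whose unwanted components are all non-zero.

## References

1. C. A. Beattie, M. Embree and D. C. Sorensen, Convergence of Polynomial Restart Krylov Methods for Eigenvalue Computations, SIAM Rev. 47 (2005), 492-515.

2. R. P. Boas, Entire Functions, Academic Press, 1954.

3. M. J. Colbrook, G. Stepaniants and A. Townsend, A Complete Resolution of Forsythe's Conjecture: Consequences for Restarted Krylov Methods and Discrete Dynamics, arXiv:2609.04659 (2026).

4. Y.-H. Dai and L.-Z. Liao, R-Linear Convergence of the Barzilai and Borwein Gradient Method, IMA J. Numer. Anal. 22 (2002), 1-10.

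5. I. Erdelyi, An Iterative Least-Square Algorithm Suitable for Computing Partial Eigensystems, SIAM J. Numer. Anal., Series B, 2 (1965), 421-436.

6. G. E. Forsythe, On the Asymptotic Directions of the s-Dimensional Optimum Gradient Method, Numer. Math. 11 (1968), 57-76.

7. O. Herrmann, On the Approximation Problem in Nonrecursive Digital Filter Design, IEEE Trans. Circuit Theory 18 (1971), 411-413.

8. M. W. Hirsch, C. C. Pugh and M. Shub, Invariant Manifolds, Lecture Notes in Mathematics 583, Springer, 1977.

9. W. Karush, An Iterative Method for Finding Characteristic Vectors of a Symmetric Matrix, Pacific J. Math. 1 (1951), 233-248.

10. A. V. Knyazev and A. L. Skorokhodov, On Exact Estimates of the Convergence Rate of the Steepest Ascent Method in the Symmetric Eigenvalue Problem, Linear Algebra Appl. 154-156 (1991), 245-257.

11. G. G. Lorentz, An Inequality for Rearrangements, Amer. Math. Monthly 60 (1953), 176-179.

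12. R. B. Morgan, On Restarting the Arnoldi Method for Large Nonsymmetric Eigenvalue Problems, Math. Comp. 65 (1996), 1213-1230.

13. Y. Saad, Variations on Arnoldi's Method for Computing Eigenelements of Large Unsymmetric Matrices, Linear Algebra Appl. 34 (1980), 269-295.

14. P. W. Smith, An Improvement Theorem for Descartes Systems, Proc. Amer. Math. Soc. 70 (1978), 26-30.

15. D. C. Sorensen, Implicit Application of Polynomial Filters in a k-Step Arnoldi Method, SIAM J. Matrix Anal. Appl. 13 (1992), 357-385.

16. J. S. Vandergraft, Generalized Rayleigh Methods with Applications to Finding Eigenvalues of Large Matrices, Technical Report 70-105, Computer Science Center, University of Maryland, 1970.
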